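# Log-Gaussian Without a Conjecture: A Short Proof of the Infinite-Depth-and-Width Limit of ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nica and Roy showed that the output of a ReLU ResNet at initialization is log-Gaussian when depth and width grow in proportion. Their theorem assumes a conjecture about the joint law of the hidden layers, and its proof estimates the layers pair by pair. We give a short proof of the same theorem, with the same error terms, that does not need the conjecture. After a change of scale, the transition operator of one layer is within $O(n^{-1/2})$ of an Ornstein–Uhlenbeck operator, where $n$ is the width. One expansion around that operator gives the mean, the variance and the Gaussian limit together. It also gives a formula for the hypoactivation constant, which Li, Nica and Roy estimated by simulation.

## 1 Introduction

A randomly initialized network of fixed depth $d$ has Gaussian outputs in the limit of large width $n$. When $d$ is comparable to $n$, the fluctuations of the layers accumulate and this description fails. Hanin and Nica [1] proved that the output norm of a fully connected ReLU network is then log-Gaussian. Related limits are known for leaky ReLU networks of fixed width [2] and, outside deep learning, for particle systems run for a time proportional to the number of particles [3].

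Li, Nica and Roy [4] extended the log-Gaussian limit to ResNets. They discovered two effects of skip connections: a bias against activation, which they named **hypoactivation**, and correlations between layers. To control these effects they assume that the directions of the hidden layers, singly and in pairs, resemble uniform points of the sphere up to a relative error $O(1/n)$ [4, Conjecture 5]. They then compute spherical moments and interlayer covariances, and apply a central limit theorem for weakly dependent arrays [5]. We know of no other proof of their theorem.

We instead use the transfer operator method of Nagaev [6] and Guivarc'h and Hardy [7], in an elementary form that we prove in full. The external inputs are Mehler's formula and Nelson's hypercontractive inequality [8, 9]. The use of that inequality to control perturbations of an Ornstein–Uhlenbeck operator goes back to constructive field theory [10]. Our change of scale is a random, finite-width version of the variance recursion of infinite-width ResNets [11, 12].

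The contributions of this note are the following.

- We give a **short proof** of [4, Theorem 1]. It uses no integration on the sphere, no covariance between individual layers and no central limit theorem for dependent variables.
- The proof is **unconditional**: the conjecture is dropped from the hypotheses.
- We compute the **hypoactivation constant** and show that it is negative for positive skip coefficients.

## 2 Main Results

Fix $\alpha\ne0$ and $\lambda>0$, and let $\varphi_+(s)=\max(s,0)$ act entrywise. For an input $x\in\mathbb R^{n_{\rm in}}$, the **Vanilla ResNet** of [4] is

$$
z^0=\frac{W^0x}{\sqrt{n_{\rm in}}},\qquad
z^\ell=\alpha z^{\ell-1}+\lambda\sqrt{\tfrac2n}\,W^\ell\varphi_+(z^{\ell-1})\quad(1\le \ell\le d),\qquad
z^{\rm out}=\frac{W^{\rm out}z^d}{\sqrt n}.
$$

Here $z^\ell\in\mathbb R^n$, $z^{\rm out}\in\mathbb R^{n_{\rm out}}$, and all weights are iid $\mathcal N(0,1)$. Put $\hat z^\ell=z^\ell/\|z^\ell\|$ and $a_\ell=2\|\varphi_+(\hat z^\ell)\|^2-1$. The **total hypoactivation** and **total interlayer covariance** are

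$$
h_{\rm total}=\frac12\sum_{\ell=1}^d\mathbf E\,a_\ell,\qquad
I_{\rm total}=\sum_{1\le\ell\ne\ell'\le d}\mathbf{Cov}(a_\ell,a_{\ell'}).
$$

Finally, set

$$
c=\frac{\lambda^2}{\alpha^2+\lambda^2},\qquad
\beta_0=\frac{5\lambda^4+4\alpha^2\lambda^2}{(\alpha^2+\lambda^2)^2},\qquad
\beta=\frac2n+\frac dn\beta_0 .
$$

**Theorem 1.** *For all $n_{\rm in},n_{\rm out},n,d$ and $x$,*

$$
z^{\rm out}\overset d=\frac{\|x\|}{\sqrt{n_{\rm in}}}\,(\alpha^2+\lambda^2)^{d/2}\,e^{G/2}\,\vec Z, \tag{1}
$$

*where $\vec Z$ is a standard Gaussian vector, $G$ is independent of $\vec Z$, and the law of $G$ depends only on $n,d,\alpha,\lambda$. If $n,d\to\infty$ with $d/n\to\tau\in(0,\infty)$, then*

$$
\mathbf E\,G=-\frac\beta2+2c\,h_{\rm total}+O\Big(\frac d{n^2}\Big),\qquad
\mathbf{Var}\,G=\beta+c^2I_{\rm total}+O\Big(\frac d{n^2}\Big). \tag{2}
$$

*Both quantities converge, and $G$ converges in distribution to the Gaussian with the limiting mean and variance.*

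The proof also evaluates the two corrections. Let $w_k$ be the coefficients of $s\mapsto s|s|$ in the orthonormal Hermite basis.

**Proposition 2.** *Rescale $(\alpha,\lambda)$ so that $\alpha^2+\lambda^2=1$, which does not change any $\hat z^\ell$. In the same limit, $h_{\rm total}=C\,d/n+O(d/n^2)$ and $I_{\rm total}=J\,d/n+O(d/n^2)$, where*

$$
C=-\frac c4\sum_{k\ge1}\frac{k\alpha^k}{1-\alpha^k}\,w_k^2,\qquad
J=2\sum_{k\ge1}\frac{\alpha^k}{1-\alpha^k}\,w_k^2 .
$$

Section 4 outlines the argument, and Appendix A contains the complete proofs.

*Remark.* The error terms of [4] are defined for $\alpha,\lambda>0$, so Theorem 1 covers their whole range. If $\alpha=0$, then $G=-\infty$ with positive probability and (2) cannot hold literally. Our proof of (1) and of the convergence in distribution applies to that case as well.

## 3 Consequences and Comparison to Simulations

For $\alpha>0$, Proposition 2 gives $C<0$, so deep and wide ResNets are indeed hypoactivated.

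The coefficients $w_k$ vanish for even $k$. Gaussian integration by parts gives $w_1^2=8/\pi$ and $w_k^2=8((k-4)!!)^2/(\pi\,k!)$ for odd $k\ge3$. At $\alpha=\lambda=1/\sqrt2$ this yields $C\approx-0.859$, while the finite-width Monte Carlo estimate in [4] is $-0.876$. For $d=n$ the limiting variance is $\beta_0+c^2J\approx5.44$, while [4] reports about $5.5$.

We bypass Conjecture 5 of [4] and do not claim to prove it. Its first assertion, $\mathbf E\,a_\ell=O(1/n)$, does follow from our argument for $\ell=O(n)$.

## 4 Proof Ideas for Theorem 1

Each layer multiplies its input by $\alpha$ and adds isotropic Gaussian noise. We divide $z^\ell$ by the standard deviation accumulated from this noise, in place of the norm $\|z^\ell\|$. The rescaled layers satisfy

$$
y^{\ell+1}=\rho\,y^\ell+\sqrt{1-\rho^2}\,g^{\ell+1},
$$

where $g^{\ell+1}$ is standard Gaussian and $\rho$ depends on $y^\ell$ only through an average over the neurons.

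For constant $\rho$ this is the Ornstein–Uhlenbeck chain, which multiplies Hermite polynomials of degree $k$ by $\rho^k$. Our $\rho$ fluctuates by $O(n^{-1/2})$, and hypercontractivity turns this into a bound in operator norm. We can therefore expand the generating function of a sum over layers in a geometric series.

The low-order terms of the series are moments of averages of *independent* variables. Per layer, the first-order term vanishes, the second-order terms have size $1/n$, and everything else is $O(n^{-2})$. The second-order terms are quadratic in the argument of the generating function, which is why the limit is Gaussian.

## Appendix A: Proof of Main Results

Fix $r>\tau$. All estimates are for large $n$ and are uniform in $d\le rn$. When a complex parameter $t$ appears, they are also uniform for $t$ in any fixed bounded set.

### A.1 Reduction to a Gaussian Chain

The first step is the same as in [4]. The case $x=0$ of (1) is trivial. Otherwise, divide $z^\ell$ by $(\alpha^2+\lambda^2)^{\ell/2}\|x\|/\sqrt{n_{\rm in}}$. By homogeneity of $\varphi_+$, we may then assume that

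$$
\|x\|^2=n_{\rm in},\qquad c=\lambda^2=1-\alpha^2 .
$$

A standard Gaussian matrix maps a fixed vector $v$ to $\|v\|$ times a standard Gaussian vector. So, with independent standard Gaussian vectors $g^0,g^1,\dots$ and $\vec Z$, we may realize the network as

$$
z^0=g^0,\qquad z^{\ell+1}=\alpha z^\ell+\sqrt{2c/n}\,\|\varphi_+(z^\ell)\|\,g^{\ell+1},\qquad z^{\rm out}=\frac{\|z^d\|}{\sqrt n}\vec Z. \tag{3}
$$

This proves (1) with $G=\ln(\|z^d\|^2/n)$.

For a function $\phi$ on $\mathbb R$, write $\bar\phi(y)=\frac1n\sum_i\phi(y_i)$. Let

$$
f_1(s)=s^2-1,\qquad f_2(s)=s|s|,\qquad f=f_1+f_2=2\varphi_+^2-1,\qquad \xi=(\xi_1,\xi_2)=(\bar f_1,\bar f_2).
$$

An *observable* is a real function of $\xi\in\mathbb R^2$ that is smooth on the closed disc $|\xi|\le\frac12$, vanishes at the origin, and vanishes outside the disc. We use three observables, given on the disc by

$$
L=\ln\big(1+c(\xi_1+\xi_2)\big),\qquad V=\ln(1+\xi_1),\qquad A=\frac{\xi_2}{1+\xi_1}.
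$$

Put $\rho=\alpha e^{-L/2}$. On the disc, $e^L-\alpha^2=c(1+\xi_1+\xi_2)\ge c(1-1/\sqrt2)$, and off the disc $\rho=\alpha$. We can therefore fix $\theta$ with $\sup|\rho|<\theta<1$. Define a Markov chain by

$$
y^0=g^0,\qquad y^{\ell+1}=\rho(\xi^\ell)\,y^\ell+\sqrt{1-\rho(\xi^\ell)^2}\;g^{\ell+1},\qquad \xi^\ell=\xi(y^\ell).
$$

**Lemma 3.** *On the event $\Omega=\{|\xi^\ell|\le\frac12\text{ for }0\le\ell\le d\}$,*

$$
G=\sum_{\ell=0}^{d-1}L(\xi^\ell)+V(\xi^d),\qquad a_\ell=A(\xi^\ell)\quad(0\le\ell\le d).
$$

*Proof.* Let $\sigma_\ell=\exp\big(\frac12\sum_{j<\ell}L(\xi^j)\big)$. We claim that $z^\ell=\sigma_\ell y^\ell$, which is clear for $\ell=0$. If it holds at $\ell$, the squared coefficient of $g^{\ell+1}$ in (3) is

$$
\sigma_\ell^2\,c(1+\xi_1^\ell+\xi_2^\ell)=\sigma_{\ell+1}^2\big(1-\rho(\xi^\ell)^2\big).
$$

Also $\alpha\sigma_\ell=\rho(\xi^\ell)\sigma_{\ell+1}$, so the claim holds at $\ell+1$. Both formulas now follow from $\|y\|^2/n=1+\xi_1$ and $2\|\varphi_+(y)\|^2/n=1+\xi_1+\xi_2$. ∎

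### A.2 The Transfer Operator

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and write $\gamma F=\int F\,d\gamma$. Norms of functions and operators refer to $L^2(\gamma)$ unless another exponent is shown. Let $\Pi_k$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $k$. We use the same symbol in dimension one, so that $\Pi_k\bar\phi=\overline{\Pi_k\phi}$.

We quote two classical facts [8; 9, Chapters 4 and 5].

- **Mehler's formula.** For a polynomial $F$, a number $|s|<1$ and $g\sim\gamma$, we have $\mathbf E\,F(sy+\sqrt{1-s^2}\,g)=\sum_ks^k\,\Pi_kF(y)$.
- **Hypercontractivity.** For $p\ge2$, in every dimension, $\|\Pi_kF\|_p\le(p-1)^{k/2}\|F\|$.

Let $Z\sim\mathcal N(0,1)$ and $\langle\phi,\psi\rangle=\mathbf E(\phi\psi)(Z)$. Suppose that $\phi,\psi,\chi$ are centered and square integrable, with integrable product. Expanding products of sums of independent variables gives

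$$
\gamma(\bar\phi\bar\psi)=\frac{\langle\phi,\psi\rangle}n,\qquad
\gamma(\bar\phi\bar\psi\bar\chi)=\frac{\mathbf E(\phi\psi\chi)(Z)}{n^2},\qquad
\|\xi\|_q=O(n^{-1/2})\ \text{ for each }q<\infty. \tag{4}
$$

Fix $p>2$ with $\theta\sqrt{p-1}<1$.

**Lemma 4.** *If $|m_k(\xi)|\le K\theta^k|\xi|^j$ for all $k\ge0$ and all $\xi$, then $\big\|\sum_km_k(\xi)\Pi_k\big\|=O(n^{-j/2})$.*

*Proof.* Let $1/p+1/q=1/2$. Hölder's inequality and hypercontractivity give

$$
\|m_k(\xi)\Pi_kF\|\le K\,\big\||\xi|^j\big\|_q\,\big(\theta\sqrt{p-1}\big)^k\|F\|.
$$

Sum over $k$ and use (4). ∎

For an observable $U$ and $t\in\mathbb C$, define $TF(y)=e^{tU(\xi(y))}\,\mathbf E[F(y^1)\mid y^0=y]$. Mehler's formula gives

$$
T=\sum_{k\ge0}e^{tU}\rho^k\,\Pi_k
$$

on polynomials. The identity extends to $L^2(\gamma)$, because the right side is bounded by Lemma 4 and each transition law has a bounded density with respect to $\gamma$. Write

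$$
T=P+\Delta,\qquad P=\sum_{k\ge0}\alpha^k\Pi_k .
$$

On the disc, the derivatives of $e^{tU}\rho^k=\alpha^ke^{tU-kL/2}$ of order at most four are $O\big((1+k)^4\sup|\rho|^k\big)=O(\theta^k)$. Off the disc this function equals $\alpha^k$ and $|\xi|>\frac12$. Hence, on all of $\mathbb R^2$,

$$
e^{tU}\rho^k=\alpha^k+m_{1k}+m_{2k}+m_{3k}+O(\theta^k|\xi|^4),
$$

where the Taylor term $m_{jk}$ is a homogeneous polynomial in $\xi$ of degree $j$ with coefficients $O(\theta^k)$. With $\Delta_j=\sum_km_{jk}\Pi_k$, Lemma 4 gives, in operator norm,

$$
\Delta=\Delta_1+\Delta_2+\Delta_3+O(n^{-2}),\qquad \Delta_j=O(n^{-j/2}). \tag{5}
$$

Set $u=\partial_1U(0)f_1+\partial_2U(0)f_2$, so that $\bar u$ is the linear part of $U$. Then

$$
\Delta_1=\sum_{k\ge0}\alpha^k\Big(t\bar u-\frac{ck}2\bar f\Big)\Pi_k. \tag{6}
$$

In particular $\Delta_1\mathbf 1=t\bar u$ is centered, so $\gamma(\Delta\mathbf 1)=O(1/n)$.

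**Lemma 5.** *Let $N(F)=|\gamma F|+\sqrt n\,\|F-\gamma F\|$. Then $N(T^\ell F)=O(N(F))$, uniformly in $F$ and $\ell\le rn$.*

*Proof.* Let $s$ and $e$ be the two terms of $N(F)$, and let $s'$ and $e'$ be those of $N(TF)$. The operator $P$ fixes constants, preserves means, and contracts centered functions by the factor $|\alpha|<\theta$. Since $\|\Delta\|=O(n^{-1/2})$ and $\gamma(\Delta\mathbf 1)=O(1/n)$, there is a constant $K>0$ such that, for large $n$,

$$
s'\le s+K(s+e)/n,\qquad e'\le\theta e+Ks .
$$

So each application of $T$ multiplies $\max\{s,(1-\theta)e/K\}$ by at most $1+O(1/n)$. ∎

### A.3 Central Limit Theorem

For an observable $U$, define $b(U)=\partial_1^2U(0)+\frac32\partial_2^2U(0)$ and

$$
\mu(U)=b(U)-\frac c2\sum_{k\ge1}\frac{k\alpha^k}{1-\alpha^k}\langle f,\Pi_ku\rangle,\qquad
v(U)=\sum_{k\ge1}\frac{1+\alpha^k}{1-\alpha^k}\langle u,\Pi_ku\rangle .
$$

**Proposition 6.** *Let $U,B_0,B_1$ be observables, and let $S=B_0(\xi^0)+\sum_{\ell=0}^{d-1}U(\xi^\ell)+B_1(\xi^d)$. Then*

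$$
\mathbf E\,e^{tS}=\exp\Big(\frac dn\Big(t\mu(U)+\frac{t^2}2v(U)\Big)\Big)+O(1/n), \tag{7}
$$

*and consequently*

$$
\mathbf E\,S=\frac dn\mu(U)+O(1/n),\qquad \mathbf{Var}\,S=\frac dnv(U)+O(1/n). \tag{8}
$$

*Proof.* **Step 1: an almost invariant functional.** Let $R=\sum_{k\ge1}(1-\alpha^k)^{-1}\Pi_k$. This operator is bounded, kills constants, and satisfies $R(I-P)=I-\Pi_0$. Since $\|\Delta R\|=O(n^{-1/2})$, we can define a linear functional of norm $O(1)$ and a number by

$$
\nu=\gamma\sum_{m\ge0}(\Delta R)^m,\qquad \kappa=\nu(\Delta\mathbf 1).
$$

Then $\nu=\gamma+\nu\Delta R$. Multiplying on the right by $I-P$ gives $\nu-\nu P=\nu\Delta-\kappa\gamma$, that is,

$$
\nu T=\nu+\kappa\gamma. \tag{9}
$$

**Step 2: the value of $\kappa$.** Substitute (5) into the series for $\kappa$. Up to $O(n^{-2})$, only the terms $\gamma(\Delta_{j_1}R\cdots R\Delta_{j_m}\mathbf 1)$ of total degree $j_1+\dots+j_m\le3$ remain. The term of degree one is zero.

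There are two terms of degree two. The functions $f_1,f_2$ are orthogonal, with squared norms $2$ and $3$, and $\Delta_2\mathbf 1$ is the quadratic Taylor term of $e^{tU}$. So (4) and (6) give

$$
\gamma(\Delta_2\mathbf 1)=\frac1n\Big(t\,b(U)+\frac{t^2}2\langle u,u\rangle\Big),\qquad
\gamma(\Delta_1R\Delta_1\mathbf 1)=\frac tn\sum_{k\ge1}\frac{\alpha^k}{1-\alpha^k}\Big\langle tu-\frac{ck}2f,\ \Pi_ku\Big\rangle .
$$

The terms of degree three are

$$
\gamma(\Delta_3\mathbf 1),\qquad\gamma(\Delta_2R\Delta_1\mathbf 1),\qquad\gamma(\Delta_1R\Delta_2\mathbf 1),\qquad\gamma(\Delta_1R\Delta_1R\Delta_1\mathbf 1).
$$

Each $\Delta_jR$ is a sum of $j+1$ operators of the form (monomial of degree $j$ in $\xi$)$\,\cdot D$, where $D=\sum_{k\ge1}\delta_k\Pi_k$ with scalars $\delta_k=O(\theta^k)$. Such a $D$ is symmetric for the bilinear form $\gamma(FF')$. The four terms are therefore linear combinations, with bounded coefficients, of

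$$
\gamma(\xi_h\,\xi_i\,\xi_j),\qquad\gamma(\xi_h\,\xi_i\,D\xi_j),\qquad\gamma\big((D\xi_h)\,\xi_i\,\xi_j\big),\qquad\gamma\big((D\xi_h)\,\xi_i\,D'\xi_j\big),
$$

with $h,i,j\in\{1,2\}$. Now $D\xi_j=\overline{Df_j}$, where $Df_j$ is centered and $\|Df_j\|_p=O(1)$ by hypercontractivity. Each expression is thus a third moment of centered averages. It is $O(n^{-2})$ by (4) and Hölder's inequality, since $p>2$ and $f_i$ has all moments. Altogether,

$$
\kappa=\frac1n\Big(t\mu(U)+\frac{t^2}2v(U)\Big)+O(n^{-2}). \tag{10}
$$

**Step 3: iteration.** Every observable $B$ satisfies $e^{tB}=1+t\nabla B(0)\cdot\xi+O(|\xi|^2)$. Hence

$$
\gamma e^{tB}=1+O(1/n),\qquad\|e^{tB}-1\|=O(n^{-1/2}). \tag{11}
$$

Let $F_\ell=T^\ell e^{tB_1}$ for $\ell\le d$. By (11) and Lemma 5, $\gamma F_\ell=O(1)$ and $\|F_\ell-\gamma F_\ell\|=O(n^{-1/2})$. It follows that

$$
\nu F_\ell-\gamma F_\ell=\nu\Delta R(F_\ell-\gamma F_\ell)=O(1/n).
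$$

Since $\kappa=O(1/n)$, identity (9) now gives $\nu F_{\ell+1}=(1+\kappa)\,\nu F_\ell+O(n^{-2})$. Starting from $\nu F_0=1+O(1/n)$, we obtain $\gamma F_d=e^{d\kappa}+O(1/n)$. By the Markov property, (11) and Cauchy–Schwarz,

$$
\mathbf E\,e^{tS}=\gamma(e^{tB_0}F_d)
=(\gamma e^{tB_0})(\gamma F_d)+\gamma\big((e^{tB_0}-1)(F_d-\gamma F_d)\big)
=e^{d\kappa}+O(1/n).
$$

Together with (10), this proves (7).

Since $S$ is bounded, the error in (7) is an entire function of $t$. By Cauchy's estimates on $|t|=1$, its first two derivatives at $0$ are $O(1/n)$. This proves (8). ∎

### A.4 Mean and Variance Calculation

We first check that the cutoff at $|\xi|=\frac12$ is harmless.

**Lemma 7.** *We have $\mathbf P(\Omega^c)=O(n^{-q})$ for every $q$, and $\mathbf E\,G^4=O(n^4)$.*

*Proof.* Let $F$ be the indicator of $\{|\xi|>\frac12\}$. By (4) and Markov's inequality, $N(F)$ decays faster than any power of $n$. Lemma 5 with $t=0$ gives $\mathbf P(\Omega^c)\le\sum_{\ell\le d}\gamma(T^\ell F)=O(nN(F))$, which proves the first claim.

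Next, $G$ is a sum of $d+1$ terms $\ln X$, where $X$ is $\|g^0\|^2/n$ or $\|z^{\ell+1}\|^2/\|z^\ell\|^2$. Since $(\ln X)^4=O(X+X^{-1/4})$, it suffices to bound $\mathbf EX$ and $\mathbf EX^{-1/4}$ uniformly. For the first variable, $\mathbf EX=1$ and $\mathbf EX^{-1}=n/(n-2)$.

For the others, condition on $z^\ell$. Then $X=\|\alpha\hat z^\ell+sg^{\ell+1}\|^2$ with $0\le s\le\sqrt{2/n}$, so $\mathbf EX\le3$. Projecting on $\hat z^\ell$ gives $X\ge(\alpha+sZ)^2$ with $Z$ standard Gaussian. The case $s=0$ is trivial. For $s>0$, the density of $\alpha+sZ$ on $[-|\alpha|/2,|\alpha|/2]$ is at most $s^{-1}e^{-\alpha^2/(8s^2)}$, which is bounded in $s$ because $\alpha\ne0$. Hence $\mathbf EX^{-1/4}\le\mathbf E|\alpha+sZ|^{-1/2}=O(1)$. ∎

*Proof of Theorem 1 and Proposition 2.* By Lemma 3, each variable in the first column below agrees on $\Omega$ with the sum $S$ specified in the second column.

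| Variable | $(B_0,U,B_1)$ | $u$ | $b(U)$ | $\mu(U)$ | $v(U)$ |
|---|---|---|---|---|---|
| $\sum_{\ell=1}^da_\ell$ | $(-A,A,A)$ | $f_2$ | $0$ | $2C$ | $3+J$ |
| $\sum_{\ell=1}^da_\ell^2$ | $(-A^2,A^2,A^2)$ | $0$ | $3$ | $3$ | $0$ |
| $G$ | $(0,L,V)$ | $cf$ | $-\frac52c^2$ | $-\frac12\beta_0+2cC$ | $\beta_0+c^2J$ |

To verify the last two columns, note that $f_1$ has Hermite degree two and squared norm $2$, while $f_2$ has only odd degrees and $\sum_kw_k^2=3$. The first two rows are then immediate. For the third, separate $k=2$ from the odd $k$ and use $1-\alpha^2=c$:

$$
\mu(L)=-\tfrac52c^2-2\alpha^2c+2cC,\qquad v(L)=2c^2+4\alpha^2c+c^2(3+J).
$$

These are the stated values, because $\beta_0=5c^2+4\alpha^2c$.

Each of the three variables, and each corresponding $S$, has $L^4$ norm $O(n)$. This follows from Lemma 7, from $|a_\ell|\le1$ and from the boundedness of observables. By Cauchy–Schwarz, the event $\Omega^c$ contributes $O(n^2\,\mathbf P(\Omega^c)^{1/2})=O(1/n)$ to their first two moments. So (8) holds for the three variables themselves.

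The first row gives $h_{\rm total}=C\,d/n+O(1/n)$. This is uniform in $d\le rn$, so subtracting consecutive depths gives $\mathbf E\,a_\ell=O(1/n)$. The first two rows then give

$$
I_{\rm total}=\mathbf{Var}\sum_{\ell=1}^da_\ell-\mathbf E\sum_{\ell=1}^da_\ell^2+\sum_{\ell=1}^d(\mathbf E\,a_\ell)^2=J\,\frac dn+O(1/n).
$$

Since $d/n\to\tau>0$, an error $O(1/n)$ is $O(d/n^2)$, and Proposition 2 follows. The third row now reads

$$
\mathbf E\,G=-\frac{d}{2n}\beta_0+2c\,h_{\rm total}+O(1/n),\qquad
\mathbf{Var}\,G=\frac dn\beta_0+c^2I_{\rm total}+O(1/n),
$$

which is (2). These quantities converge to $\tau\mu(L)$ and $\tau v(L)$. Finally, $\mathbf P(\Omega^c)\to0$, so (7) with imaginary $t$ shows that the characteristic function of $G$ converges to that of $\mathcal N\big(\tau\mu(L),\tau v(L)\big)$. ∎
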